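\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{How Many States Does a Constrained Code Need to Avoid Energy Outage?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver harvests one unit of energy from each received ``1'' and spends $B$ units on every bit. Run-length limited (RLL) codes can keep it from running out of energy, and more complicated codes do so at higher rates. We ask for the best noiseless rate among \emph{all} outage-free constraints with $N$ states and one bit per transition. For $1/2<B<1$, RLL codes are optimal at the smallest $N$ that allows a positive rate. For larger $N$ the answer depends on the arithmetic of $B$. With an energy buffer of size $E\ge1$, the gap to the entropy bound $h(B)$ is of order
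\[
\frac1{E^2}+\min_{q\ge1}\Big(\frac{\ceil{qB}}{q}-B+\frac{q^2}{N^2}\Big),
\]
uniformly for $B$ in compact subintervals of $(1/2,1)$. When the buffer size is unrestricted, the gap is of order $1/N$ for badly approximable $B$. It is of order $N^{-2}$ at a rational $B$, and of order $N^{-2/3}$ immediately above one. We find the exact constants in these last two cases, and also for the worst $B$ in any such subinterval with irrational endpoints.
\end{abstract}

\section{Introduction}
A receiver that is powered by the signal it decodes needs a steady supply of ones from an on-off keyed transmitter. A constrained code can guarantee this supply. Such a code is specified by a labeled graph, and the number of states of the graph is the size of the trellis that the receiver follows. This number matters for a device that lives on harvested energy. In this paper we determine how much rate can be bought with a given number of states.

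The tradeoff between energy and information was formulated by Varshney~\cite{Var08}, and Fouladgar, Simeone, and Erkip~\cite{FSE14} analyzed run-length limited (RLL) codes for a receiver with a finite battery. Tandon, Motani, and Varshney~\cite{TMV18} introduced the outage-constrained capacity of a family of codes. They showed that sliding window constrained (SWC) codes and subblock energy constrained (SEC) codes~\cite{TMV16} improve on RLL codes, and that both approach the entropy bound as the buffer grows. Later work gave efficient encoders for these families~\cite{NCI20}, and skip-sliding window codes~\cite{WTVM17} generalize both.

The comparison in~\cite{TMV18} holds the buffer fixed and lets the number of states vary freely. It thus leaves open whether RLL codes make poor use of their states or simply have few of them. It also leaves open whether the other families use their states well. For a demand $B>1/2$, the usual trellis of an SEC code with subblock length $L$ has $N=\Theta(L^2)$ states, and the code falls short of $h(B)$ by $\Theta((\ln N)/\sqrt N)$. We will see that this order is not optimal for any such $B$.

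The closest general results concern cost and frequency constraints. Khayrallah and Neuhoff~\cite{KN96} constructed finite-state codes under cost constraints. Elishco, Meyerovitch, and Schwartz~\cite{EMS16} proved, under mild assumptions, that finite graphs can approach the capacity of a frequency constraint. Chien~\cite{Chien70} computed the capacity of the $N$-state running digital sum constraint, which loses $\Theta(N^{-2})$. Lower bounds on the number of states are known for encoders into one given finite-state constraint~\cite{MR91} and, in a different model, for random samplers~\cite{DS26}. To our knowledge, the optimal tradeoff over all $N$-state graphs has not been determined before for an energy or average cost constraint.

The paper makes the following contributions.
\begin{itemize}
\item First, we reduce every outage-free graph to a \emph{gauge}, which tracks the stored energy by rounding it down to one of $N$ marks (Sec.~\ref{sec:outage}). For $B>1/2$ it follows that RLL codes are optimal at the least useful number of states (Prop.~\ref{prop:rll}).
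\item Second, for $B$ in a compact subinterval of $(1/2,1)$, we determine the optimal loss up to constant factors, for every $N$ and every buffer size $E\ge1$ (Thm.~\ref{thm:order}). This is the main result.
\item Third, for such $B$ and an unrestricted buffer, we find exact constants near each reduced fraction $a/r$ with $r=o(\sqrt N)$ (Thm.~\ref{thm:sharp}). In nats, the loss is asymptotic to
\[
\frac{\pi^2a(r-a)}{2N^2}\ \text{ at } B=\frac ar,
\qquad
\left(\frac{\pi\sqrt{2B(1-B)}}{rN}\ln\frac{B}{1-B}\right)^{2/3}\ \text{ just above it.}
\]
The second constant is attained by unequally spaced marks. It also gives the exact worst case over a subinterval with irrational endpoints (Thm.~\ref{thm:worst}).
\end{itemize}
The simpler range $B\le1/2$ is treated, for an unrestricted buffer, in Prop.~\ref{prop:small}.

Several tools are borrowed. The potentials of Sec.~\ref{sec:outage} are standard in energy games~\cite{BCDGR11}. The test vector in Prop.~\ref{prop:uniform} is the classical one for banded Toeplitz matrices~\cite{SS60}. The profile $1+\cos$ in Prop.~\ref{prop:graded} is the extremal function of the one-dimensional Nash inequality~\cite{CL93}. The main new tool is Lemma~\ref{lem:clock}. Its proof advances different sample paths at different times, an idea suggested by the scheduled random walks of Coppersmith, Tetali, and Winkler~\cite{CTW93}.

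\section{Finite-State Constrained Sequences}\label{sec:defs}
Logarithms are natural, $h$ is the binary entropy, and $\mathrm{kl}(u\|B)$ is the binary relative entropy. We write
\[
\sigma=\sqrt{B(1-B)},\qquad \lambda=\ln\frac{B}{1-B}.
\]
Fix a compact interval $\cI\subset(1/2,1)$. Unless stated otherwise, $B\in\cI$, and implied constants and the positive constants $c,K$ depend only on $\cI$. The values of $c$ and $K$ may change from line to line. The symbol $\asymp$ means equality up to constant factors.

\subsection{Constraint graphs}
\begin{definition}
A \emph{constraint graph} $G$ is a finite directed graph that has a cycle and carries one bit on each edge. Its vertices are called \emph{states}. If $M_G(n)$ is the number of words of length $n$ read along its paths, its \emph{capacity} is $C(G)=\lim_n n^{-1}\ln M_G(n)$.
\end{definition}

We do not require $G$ to be deterministic, so two edges leaving a state may carry the same bit. For deterministic $G$ with adjacency matrix $\mathbf A$ we use three standard facts~\cite{MRS01}. The capacity is the logarithm of the spectral radius of $\mathbf A$. If $\mathbf Av\ge\varrho v$ for some nonzero $v\ge0$ and $\varrho>0$, then $C(G)\ge\ln\varrho$. Finally, some irreducible component carries a stationary ergodic Markov chain of entropy rate $C(G)$.

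\subsection{Gauges}
\begin{definition}
Let $P\subset\mathbb R$ be a finite nonempty set of \emph{marks}, and let $0<B<1$. The \emph{gauge} on $P$ has state set $P$. Its edge with label $b$ leads from $x$ to the largest mark $x'\le x+b-B$, and is absent if there is no such mark. The \emph{waste} of this edge is $w=x+b-B-x'\ge0$.
\end{definition}

A gauge is deterministic and has a loop at its top mark. With each gauge we fix a chain of maximal entropy as above. Its states, bits, and wastes satisfy
\begin{equation}\label{eq:step}
X_{t+1}=X_t+b_t-B-w_t,\qquad t\ge0.
\end{equation}
Let $u(x)=\Pr(b_t=1\mid X_t=x)$, and put
\[
D=\Ex\,\mathrm{kl}(u(X_0)\|B),\qquad W=\Ex\,w_0,\qquad \Delta=h(B)-C(G).
\]

\subsection{Properties of gauges}
A gauge loses rate by biasing the bits and by wasting energy.

\begin{proposition}\label{prop:loss}
Every gauge has $\Delta=D+\lambda W$. If its marks lie in $[0,E]$ with $E\ge1$, then $\Delta\ge c/E^2$.
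\end{proposition}
\begin{IEEEproof}
Stationarity and \eqref{eq:step} give $\Ex\,u(X_0)=B+W$. The first claim follows by averaging the identity $h(u)=h(B)-\lambda(u-B)-\mathrm{kl}(u\|B)$.

Let $Z=X_1-X_0$. Since $\Ex X_1^2=\Ex X_0^2$, Pinsker's inequality gives
\[
(1-B)^2-2W\le\Ex Z^2=-2\,\Ex X_0Z\le2E\big(\sqrt{D/2}+W\big).
\]
As $\Delta\le\ln2$, this implies $(1-B)^2\le KE\sqrt\Delta$.
\end{IEEEproof}

Between wasteful steps, the fractional part of $X_t$ rotates by $-B$ whatever bits are sent. A gauge that wastes little must therefore use some of its states to keep time. The next definition captures this.

\begin{definition}
A \emph{clock} consists of a \emph{phase} $\chi:P\to[0,1)$ and a real process $(\tau_t)$ such that $\tau_0=\chi(X_0)$, $\tau_t\equiv\chi(X_t)\pmod1$, and $\tau_{t+1}-\tau_t$ is a fixed function of $(X_t,b_t)$. Its \emph{speed} $\nu=\Ex(\tau_1-\tau_0)$ is required to be positive. Time $t$ is a \emph{record} if $\tau_t>\tau_j$ for all $j<t$. The clock has \emph{progress} $\rho\in[0,1]$ if the records almost surely have lower density at least $\rho$.
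\end{definition}

The following lemma says, roughly, that a clock with progress near one forces a loss of order $(N\nu)^{-2}$. For $g\in C^1[0,1]$ with $g'>0$, define
\[
f_g=\sqrt{2g'}-g^2/2 .
\]

\begin{lemma}\label{lem:clock}
Given such a $g$ and $\eta>0$, there are $K,s_0>0$, depending only on $g,\eta,\cI$, with the following property. For every gauge with at most $N$ marks, every clock of speed $\nu$ and progress $\rho$, and every $0<s\le s_0$,
\begin{equation}\label{eq:clock1}
D+Ks\Delta+\frac{s^3N\nu}{\sigma}\ \ge\ s^2\big(\min f_g-\eta-K(1-\rho)\big).
\end{equation}
If $\rho=1$ and the phase takes at most $m$ values, then also
\begin{equation}\label{eq:clock2}
D+Ks\Delta+\frac{s^3N\nu}{\sigma}\ \ge\ s^2\Big(\int_0^1f_g-\eta-K|m\nu-1|\Big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:test}
We have $\sup_g\min f_g\ge(\sqrt2\pi)^{2/3}$ and $\sup_g\int_0^1f_g\ge\frac32\pi^{2/3}$.
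\end{lemma}

The two lemmas are proved in Appendices~\ref{app:clock} and~\ref{app:test}.

\section{Graphs That Avoid Outage}\label{sec:outage}
In this section $B$ is any number in $(0,1)$. We use the receiver model of~\cite{TMV18}. A buffer of size $E$ starts full. If it holds $e$ units when bit $b$ arrives, an \emph{outage} occurs if $e+b<B$. Otherwise the new level is $\min\{e+b-B,E\}$. A constraint graph is \emph{$(B,E)$-safe} if none of its words causes an outage.

\begin{theorem}\label{thm:gauge}
For a constraint graph $G$ with $N$ states, the following are equivalent.
\begin{enumerate}[(i)]
\item $G$ is $(B,E)$-safe.
\item There is a map $\varphi$ from the states to $[0,E]$ with $\varphi(j)\le\varphi(i)+b-B$ for each edge $i\to j$ labeled $b$.
\item Every word of $G$ is a word of one gauge that has at most $N$ marks, all in $[0,E]$.
\end{enumerate}
If $B=a/r$, the marks in (iii) can be taken in $r^{-1}\mathbb Z$.
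\end{theorem}
\begin{IEEEproof}
Assume (i). Let $\varphi(i)$ be the infimum of the final buffer level over all paths that end at $i$, including the empty path. Extending these paths by one edge gives (ii). When $B=a/r$, the map $\floor{r\varphi}/r$ also satisfies (ii).

Assume (ii), and take the values of $\varphi$ as marks. If $x\ge\varphi(i)$ and $i\to j$ has label $b$, then the gauge has an edge labeled $b$ from $x$ to some mark $x'\ge\varphi(j)$. By induction the gauge can follow every path of $G$, which proves (iii).

Assume (iii). Along any path of the gauge, induction shows that the buffer level is at least the current mark and that no outage occurs. This proves (i).
\end{IEEEproof}

\section{Outage-Constrained Capacity with $N$ States}\label{sec:main}
Define
\[
\cO_N^E(B)=\max\{C(G):\ G\text{ is $(B,E)$-safe and has at most $N$ states}\}.
\]
For $E=\infty$ the maximum is over graphs that are safe for some finite buffer, and we omit the superscript. For $B>1/2$ the optimal loss is
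\[
\Delta_N^E(B)=h(B)-\cO_N^E(B).
\]
By Thm.~\ref{thm:gauge}, the optimum is always attained by a gauge.

\subsection{Few states or low demand}
The $(d,\infty)$-RLL graph has states $0,\dots,d$. Its edges $j\to\min\{j+1,d\}$ are labeled $1$, and its one further edge $d\to0$ is labeled $0$. Its capacity is denoted $C_{RLL}^{(d,\infty)}$.

\begin{proposition}\label{prop:rll}
Let $1/2<B<1$, $E\ge B$, and $d=\ceil{B/(1-B)}$. Then $\cO_N^E(B)=0$ for $N\le d$, and $\cO_{d+1}^E(B)=C_{RLL}^{(d,\infty)}$. If $E\ge1$, then $\cO_{d+2}^E(B)>C_{RLL}^{(d,\infty)}$.
\end{proposition}
\begin{IEEEproof}
In a gauge, a zero lowers the mark and a one never does. A cycle with $z\ge1$ zeros has length at least $z/(1-B)>zd$. Positive capacity requires a simple cycle containing a zero, so it requires $N\ge d+1$.

If $N=d+1$, this cycle climbs through all the marks on ones and returns on a single zero. Any other edge labeled $0$ would close a shorter cycle. Hence the gauge is the RLL graph, which is safe for $E\ge B$ by~\cite[Thm.~2]{TMV18}.

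Now add to the RLL graph a state $-1$, an edge $d-1\to-1$ labeled $0$, and an edge $-1\to0$ labeled $1$. The new graph is deterministic and irreducible, so its capacity is strictly larger. It is $(B,1)$-safe by Thm.~\ref{thm:gauge}, with $\varphi(j)=(j+1)/(d+1)$.
\end{IEEEproof}

The next proposition covers low demands. Its proof is in Appendix~\ref{app:small}.

\begin{proposition}\label{prop:small}
We have $\cO_N(1/2)=\ln\big(2\cos\frac{\pi}{2N+1}\big)$. For each $0<B<1/2$ there is $\vartheta\in(0,1)$ such that, for all $N$,
\[
2^{-N}/N\ \le\ \ln2-\cO_N(B)\ \le\ -\ln(1-\vartheta^N).
\]
\end{proposition}

\subsection{Two constructions}
The first construction uses equally spaced marks.

\begin{proposition}\label{prop:uniform}
Let $\beta=p/q\in[B,1)$ with integers $p,q\ge1$. Let $N\ge q$, $E\ge(N-1)/q$, and $k=\pi q/(N+1)$. Then
\begin{equation}\label{eq:sine}
\cO_N^E(B)\ge\ln\frac{\sin k}{(\sin k\beta)^{\beta}\,(\sin k(1-\beta))^{1-\beta}}.
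\end{equation}
For $k\le1$ the right side equals $h(\beta)-\frac12\beta(1-\beta)k^2+O(k^4)$.
\end{proposition}
\begin{IEEEproof}
Take the states $1/q,\dots,N/q$, with an edge $x\to x+b-\beta$ labeled $b$ whenever both ends are states. This graph is safe by Thm.~\ref{thm:gauge}. Let $v(x)=e^{\alpha x}\sin kx$, where $e^\alpha=\sin(k\beta)/\sin(k(1-\beta))$. The addition formulas give
\[
v(x+1-\beta)+v(x-\beta)=\varrho\,v(x),
\]
where $\varrho$ is the ratio in \eqref{eq:sine}. The function $v$ is positive on the states, and nonpositive at each point $x+b-\beta$ that is not a state. Hence $\mathbf Av\ge\varrho v$. The expansion follows from $\ln\sin z=\ln z-z^2/6+O(z^4)$.
\end{IEEEproof}

When $B$ lies just above a simple fraction, it pays to crowd the marks in the middle of the gauge, where the chain spends most of its time. Appendix~\ref{app:graded} uses such a gauge to prove the following bound. Here and below, $B\in\cI$ and the reduced fraction $a/r$ may depend on $N$.

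\begin{proposition}\label{prop:graded}
Let $N\to\infty$ with $r=o(\sqrt N)$ and $0<B-a/r=O((rN)^{-2/3})$. Then
\[
\Delta_N(B)\le(1+o(1))\Big(\frac{\sqrt2\,\pi\sigma\lambda}{rN}\Big)^{2/3}.
\]
\end{proposition}

\subsection{The optimal loss}
Define
\[
R_N(B)=\min_{q\in\mathbb Z,\ q\ge1}\Big(\frac{\ceil{qB}}q-B+\frac{q^2}{N^2}\Big).
\]
Then $N^{-2}\le R_N(B)\le5N^{-2/3}$, where the upper bound comes from $q=\ceil{N^{2/3}}$.

\begin{theorem}\label{thm:order}
Uniformly over $B\in\cI$, $N\ge1$, and $1\le E\le\infty$,
\[
\Delta_N^E(B)\asymp R_N(B)+E^{-2}.
\]
\end{theorem}
\begin{IEEEproof}
Write $R=R_N(B)$. For the upper bound we may assume that $R+E^{-2}$ is below a small constant, since the loss never exceeds $\ln2$. Let $q$ attain $R$. Apply Prop.~\ref{prop:uniform} with $p=\ceil{qB}$ and $\min\{N,\floor{qE}+1\}$ states. Then $k\le\pi\max\{q/N,1/E\}$, so the loss is $O(p/q-B+k^2)=O(R+E^{-2})$.

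For the lower bound, Prop.~\ref{prop:loss} supplies the term $E^{-2}$. It remains to show that $\Delta\ge cR$ for every gauge with at most $N$ marks. Let $K_0,s_0$ be the constants of Lemma~\ref{lem:clock} for $g(v)=v-1/2$ and $\eta=1/4$. For this $g$ we have $\min f_g>5/4$. Put $\kappa=\min\{1/4,1/(4K_0)\}$. If $W>\kappa R$, then $\Delta\ge\lambda\kappa R$. So assume $W\le\kappa R$.

Let $Q=\lfloor N\sqrt{R/2}\rfloor$. We claim that there is a clock with
\begin{equation}\label{eq:goodclock}
\rho\ge1-2\kappa,\qquad \nu\le\frac2{Q+1}.
\end{equation}
If $Q=0$, take $\tau_t=t$. Otherwise let $a/r<B\le a'/r'$ be consecutive Farey fractions of order $Q$. They satisfy $a'/r'-a/r=1/(rr')$ and $r+r'\ge Q+1$~\cite{HW}. Since $r'\le Q$, the definition of $R$ gives
\begin{equation}\label{eq:farey}
\delta:=a'/r'-B\ \ge\ R-Q^2/N^2\ \ge\ R/2.
\end{equation}
In particular $W\le2\kappa\delta\le\delta/2$. We build the clock from the fraction with the smaller denominator.

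\emph{Case $r\le r'$.} By \eqref{eq:step}, a clock is defined by
\begin{equation}\label{eq:lowerclock}
\chi(x)=-rx\bmod1,\qquad \tau_{t+1}-\tau_t=r(B-a/r+w_t).
\end{equation}
Its increments are positive, so $\rho=1$. Its speed is at most $r(B-a/r+\delta)=1/r'\le2/(Q+1)$.

\emph{Case $r>r'$.} Take
\[
\chi(x)=r'x\bmod1,\qquad \tau_{t+1}-\tau_t=r'(\delta-w_t).
\]
The speed is $\nu=r'(\delta-W)$, so $0<\nu\le r'\delta\le1/r\le2/(Q+1)$. This clock can run backwards. However, $\tau_t/t\to\nu$ almost surely, and each record raises the running maximum by at most $r'\delta$. The records therefore have lower density at least $1-W/\delta\ge1-2\kappa$. This proves \eqref{eq:goodclock}.

By \eqref{eq:goodclock}, $N\nu\le3/\sqrt R$. Inequality \eqref{eq:clock1} now gives
\[
(1+K_0s)\Delta+\frac{3s^3}{\sigma\sqrt R}\ge\frac{s^2}2 .
\]
Choose $s=c_0\sqrt R$, with the constant $c_0$ so small that $c_0\sqrt5\le s_0$ and $c_0\le\sigma/12$ throughout $\cI$. Then $(1+K_0s_0)\Delta\ge c_0^2R/4$.
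\end{IEEEproof}

Near fractions of small denominator, the same lemma gives the exact constants.

\begin{theorem}\label{thm:sharp}
Let $N\to\infty$, with $B\in\cI$ and a reduced fraction $a/r$ such that $r=o(\sqrt N)$.
\begin{enumerate}[(i)]
\item If $B=a/r$, then $\displaystyle\Delta_N(B)\sim\frac{\pi^2a(r-a)}{2N^2}$.
\item If $0<B-a/r=o((rN)^{-2/3})$, then $\displaystyle\Delta_N(B)\sim\Big(\frac{\sqrt2\,\pi\sigma\lambda}{rN}\Big)^{2/3}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Props.~\ref{prop:uniform} and~\ref{prop:graded} give the upper bounds. For the lower bounds, fix $\eta>0$ and take an optimal gauge.

(i) By Thm.~\ref{thm:gauge} we may assume that the marks lie in $r^{-1}\mathbb Z$. Set $\chi(x)=j/r$, where $j\in\{0,\dots,r-1\}$ solves $rx\equiv-aj\pmod r$. Let $\tau_{t+1}-\tau_t$ be the element of $\{1/r,2/r,\dots,1\}$ congruent to $\chi(X_{t+1})-\chi(X_t)$ modulo $1$. This clock has progress one.

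The increment is $1/r$ when $w_t=0$, and a nonzero waste is at least $1/r$. Hence $1\le r\nu\le1+r^2W$. The upper bound gives $W=O(r^2/N^2)$, so $r\nu\to1$. Apply \eqref{eq:clock2} with $m=r$, $s=\pi^{2/3}\sigma r/N$, and a function $g$ from Lemma~\ref{lem:test} with $\int f_g\ge\frac32\pi^{2/3}-\eta$. We obtain
\[
(1+o(1))\Delta\ge s^2\big(\tfrac12\pi^{2/3}-2\eta-o(1)\big).
\]
Since $\frac12\pi^{2/3}s^2=\pi^2a(r-a)/(2N^2)$, the claim follows as $\eta\to0$.

(ii) Use the clock \eqref{eq:lowerclock} and $s=(\sigma\lambda/(rN))^{1/3}$. Then
\[
s^3N\nu/\sigma=\lambda W+\lambda(B-a/r)=\lambda W+o(s^2).
\]
As $D+\lambda W=\Delta$, inequality \eqref{eq:clock1} and Lemma~\ref{lem:test} give
\[
(1+o(1))\Delta\ge s^2\big((\sqrt2\pi)^{2/3}-2\eta-o(1)\big).
\]
Let $\eta\to0$.
\end{IEEEproof}

We next fix an irrational demand and let $N$ grow. Recall that $B$ is \emph{badly approximable} if $q^2|B-p/q|$ is bounded away from zero over all fractions $p/q$. Every quadratic irrational has this property.

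\begin{corollary}\label{cor:irr}
Let $B\in(1/2,1)$ be fixed. Constants here may depend on $B$.
\begin{enumerate}[(i)]
\item If $B$ is badly approximable, then $\Delta_N(B)\asymp1/N$.
\item For almost every $B$, and for every algebraic irrational $B$, we have $\Delta_N(B)=N^{-1+o(1)}$.
\item For a residual set of $B$, the exponent $-\ln\Delta_N(B)/\ln N$ has lower limit $2/3$ and upper limit $2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Suppose that $|B-p/q|\ge cq^{-2-\eta}$ for all $p/q$. In (i) this holds with $\eta=0$. In (ii) it holds for each $\eta>0$, with $c$ depending on $\eta$, by the Borel--Cantelli lemma or by Roth's theorem~\cite{Roth55}. Considering $q\le\sqrt N$ and $q>\sqrt N$ separately gives $R_N(B)\ge cN^{-1-\eta/2}$.

The convergents $p_j/q_j$ of $B$ satisfy $|B-p_j/q_j|<1/(q_jq_{j+1})$, so $q_{j+1}\le Kq_j^{1+\eta}$. Every second convergent exceeds $B$. The last of these with $q_j\le\sqrt N$ gives $R_N(B)\le KN^{-1/(1+\eta)^2}$. Thm.~\ref{thm:order} now yields (i) and (ii).

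For (iii), fix $n\ge1$ and a rational $\beta\in(1/2,1)$. By Thm.~\ref{thm:order}, there is $N\ge n$ with $\Delta_N\le N^{-2+1/n}$ on an open interval ending at $\beta$. By Thm.~\ref{thm:sharp}(ii), there is $N\ge n$ with $\Delta_N\ge N^{-2/3-1/n}$ on an open interval starting at $\beta$. Taking unions over $\beta$ gives two dense open sets for each $n$. Their intersection over all $n$ is residual, and (iii) holds on it because $N^{-2}\le R_N\le5N^{-2/3}$.
\end{IEEEproof}

The last theorem shows that, to leading order, no demand is harder than those just above simple fractions.

\begin{theorem}\label{thm:worst}
Suppose that $\cI$ has positive length and irrational endpoints. Then
\[
\lim_{N\to\infty}N^{2/3}\sup_{B\in\cI}\Delta_N(B)=\max_{a/r\in\cI}\Big(\frac{\sqrt2\,\pi\sigma\lambda}{r}\Big)^{2/3},
\]
where $a/r$ is reduced and $\sigma,\lambda$ are evaluated at $a/r$.
\end{theorem}
\begin{IEEEproof}
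Call the maximum $c_*$. By Thm.~\ref{thm:sharp}(ii), the lower limit is at least $c_*$. Suppose that $\Delta_N(B)\ge(c_*+\eta)N^{-2/3}$ for some $\eta>0$, along a sequence with $N\to\infty$ and $B\in\cI$.

By Thm.~\ref{thm:order}, the quantities in its proof satisfy $R\asymp N^{-2/3}$ and $Q\asymp N^{2/3}$. The Farey neighbors of $B$ have $\max\{r,r'\}>Q/2$, and \eqref{eq:farey} gives $rr'\le2/R$. Thus one neighbor has bounded denominator, and both are within $2/Q$ of $B$. Passing to a subsequence and renaming, we obtain a fixed fraction $a/r\in\cI$ with $|B-a/r|=O(N^{-2/3})$.

Prop.~\ref{prop:graded} excludes $B>a/r$ for large $N$. So let $\delta=a/r-B\ge0$. Prop.~\ref{prop:uniform} with $\beta=a/r$ gives
\[
\Delta_N(B)\le(1+o(1))\lambda\delta+O(N^{-2}),
\]
which forces $\delta\asymp N^{-2/3}$. Let $q$ be the least integer with $q\ge1/(r\delta)$ and $aq\equiv1\pmod r$. Then $\beta=a/r-1/(rq)$ is a multiple of $1/q$, and $0\le\beta-B=O(\delta^2)$. A second use of Prop.~\ref{prop:uniform} gives
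\[
\Delta_N(B)\le(1+o(1))\frac{\pi^2\sigma^2}{2r^2\delta^2N^2}.
\]
Multiplying this by the square of the first bound yields $\Delta_N(B)^3\le(1+o(1))\,c_*^3/(4N^2)$, a contradiction.
\end{IEEEproof}

\section{Numerical Examples}
Rates in this section are in bits. Table~\ref{tab} treats $B=0.6$, the demand used in~\cite[Fig.~1]{TMV18}, for which the entropy bound is $0.971$. The first row comes from Prop.~\ref{prop:rll} and the others from \eqref{eq:sine}. For comparison, the SEC code with at least $12$ ones in each subblock of length $20$ needs a buffer of $9.6$ and has capacity $0.9005$. A graph with $24$ states exceeds this rate with less than half the buffer.

\begin{table}[h]
\centering
\caption{Rates for $B=0.6$}\label{tab}
\begin{tabular}{ccc}
\hline
States $N$ & Buffer $E$ & $\cO_N^E(0.6)$\\
\hline
3 & 0.6 & $\approx0.551$\\
24 & 4.6 & $\ge0.901$\\
49 & 9.6 & $\ge0.953$\\
99 & 19.6 & $\ge0.966$\\
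\hline
\end{tabular}
\end{table}

The leading terms in Thm.~\ref{thm:sharp} are $42.7\,N^{-2}$ at $B=0.6$ and $0.454\,N^{-2/3}$ just above it. These terms reach $10^{-4}$ at about $650$ states and $3\times10^5$ states, respectively.

Among fractions in $(1/2,1)$, the quantity $\sigma\lambda/r$ is largest at $3/4$. To see this, check $r\le5$ directly and use $\sigma\lambda<0.67$ for the rest. If the interval in Thm.~\ref{thm:worst} contains $3/4$, the worst-case loss is therefore asymptotically about $0.943\,N^{-2/3}$.

\section{Reflections}
RLL codes make the best possible use of their $d+1$ states, and their low rate is the price of having so few. With more states, a good code has to store two things: a coarse energy level and the position of $tB$ modulo one. Keeping $q$ positions leaves room for $N/q$ units of energy, which costs a rate of order $q^2/N^2$. It also replaces $B$ by $\ceil{qB}/q$. Thm.~\ref{thm:order} shows that no graph improves on this compromise by more than a constant factor. A designer who can adjust the receiver's demand should therefore place it at or just below a simple fraction.

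We have counted the states of a time-invariant graph with one bit per edge. The converse bounds apply to any encoder drawn in this form. The constructions are constraints, and a fixed-rate encoder for one of them may need further states. We have not found the exact constant when the loss is of order $1/N$, for instance at $B=(\sqrt5-1)/2$. The exact exponent of the loss for $B<1/2$ also remains open.

\appendices
\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}
We run the chain in order of clock readings and track how spread out its distribution is. Sending a bit from an atom of mass $p$ increases the spread by an amount of order $p^2$. Few states mean large atoms, and by stationarity the increase must be undone through bias or waste.

Constants in this appendix may depend on $g,\eta,\cI$. Put $\gamma=sg/\sigma$ and fix a horizon $n$. At the end $n\to\infty$, with the gauge, the clock, and $s$ held fixed.

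\emph{Step 1: Stages.} The clock takes its values in the discrete set $Y=\chi(P)+\mathbb Z$. For $y\in Y$, let $y'$ be its successor in $Y$, and let
\[
T_y=\min\{n,\ \inf\{t:\tau_t\ge y\}\}.
\]
The increments of the clock are bounded, so $T_y=0$ for all small $y$ and $T_y=n$ for all large $y$. The intervals $[T_y,T_{y'})$ partition $\{0,\dots,n-1\}$. Such an interval is nonempty exactly when $T_y<n$ and $\tau_{T_y}=y$. The first elements of the nonempty intervals are exactly the records before $n$. Define
\[
A_{x,y}=\{T_y<n,\ \tau_{T_y}=y,\ X_{T_y}=x\},\qquad p_{x,y}=\Pr(A_{x,y}).
\]
We consider only pairs with $p_{x,y}>0$. These have $y\ge0$ and $y\equiv\chi(x)\pmod1$. Given $A_{x,y}$, the bit $b_{T_y}$ equals one with probability $u(x)$.

\emph{Step 2: Rearrangement.} For each $y$, give every outcome the key $(X_{T_y},b_{T_y})$ if $T_y<T_{y'}$, and the key $(X_{T_y},-1)$ otherwise. List the keys in lexicographic order, and assign them consecutive subintervals of $[0,1]$ with lengths equal to their probabilities. Using independent auxiliary randomness, let $U_y$ be uniform on the interval of the observed key.

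Then $U_y$ is uniform on $[0,1]$, and $X_{T_y}$ is a nondecreasing function of $U_y$. Up to a null set, $A_{x,y}=\{U_y\in I_{x,y}\}$ for an interval $I_{x,y}$ of length $p_{x,y}$. The upper fraction $u(x)$ of this interval corresponds to $b_{T_y}=1$.

For a random variable $Z$ with quantile function $F_Z^{-1}$, let
\[
\Phi(Z)=\int_0^1F_Z^{-1}(v)\gamma(v)\,dv.
\]
Since $\gamma$ is increasing, the rearrangement inequality~\cite{HLP} gives $\Ex[Z\gamma(U)]\le\Phi(Z)$ for every uniform $U$. Equality holds if $Z$ is a nondecreasing function of $U$. Hence
\[
\Phi(X_{T_{y'}})-\Phi(X_{T_y})\ge\Ex\big[\gamma(U_y)(X_{T_{y'}}-X_{T_y})\big].
\]
Sum over $y$. The left side telescopes to $\Phi(X_n)-\Phi(X_0)$, which is zero by stationarity. Setting $V_t=U_y$ for $T_y\le t<T_{y'}$, we get
\begin{equation}\label{eq:balance}
0\ge\sum_{t<n}\Ex\Big[\gamma(V_t)\big((b_t-u(X_t))+(u(X_t)-B)-w_t\big)\Big].
\end{equation}

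\emph{Step 3: The three terms.} The wastes contribute at least $-KsWn$ to the sum.

For the middle term, the Gibbs variational inequality and Taylor's theorem give, for all real $z$,
\[
z(u-B)+\mathrm{kl}(u\|B)\ge-\ln\big(Be^{-z(1-B)}+(1-B)e^{zB}\big)\ge-\tfrac12\sigma^2z^2-|z|^3.
\]
Let $\bar\mu_n$ be the average of the laws of $V_0,\dots,V_{n-1}$. The middle term then contributes at least $-n\big(D+\frac12s^2\int g^2\,d\bar\mu_n+Ks^3\big)$.

Consider the first term. Whether $t$ is a record is determined by $X_0,b_0,\dots,b_{t-1}$. If it is not a record, then $V_t$ is determined by these variables and the auxiliary randomness. Such times therefore contribute zero. The records contribute $\sum_{x,y}\Gamma_{x,y}$, where
\[
\Gamma_{x,y}=\Ex\big[\gamma(U_y)(b_{T_y}-u(x));\,A_{x,y}\big].
\]
Drop the subscripts. Then $\Gamma$ is $pu(1-u)$ times the difference between the averages of $\gamma$ on the upper and lower parts of $I$. The midpoints of these parts are $p/2$ apart, so
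\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac{s\,u(1-u)}{2\sigma}\,p^2\min_Ig'\ \ge0 .
\end{equation}
Thus \eqref{eq:balance} becomes
\begin{equation}\label{eq:balance2}
D+KsW+Ks^3\ge\frac1n\sum_{x,y}\Gamma_{x,y}-\frac{s^2}2\int g^2\,d\bar\mu_n .
\end{equation}

\emph{Step 4: Counting atoms.} By the ergodic theorem, there are positive numbers $y_n=\nu n+o(n)$ with $\Pr(\max_{t\le n}\tau_t>y_n)\to0$. Call a pair $(x,y)$ \emph{good} if $y\le y_n$ and $|u(x)-B|\le\zeta$, where $\zeta>0$ is a small constant. There are at most $N(y_n+1)$ good pairs. We claim that each of them satisfies
\begin{equation}\label{eq:atom}
\Gamma+\frac{s^3}\sigma\ge s^2\int_I\Big(\sqrt{2g'}-\frac\eta2\Big).
\end{equation}
By \eqref{eq:Gamma} and the arithmetic--geometric mean inequality, the left side is at least
\[
s^2p\,\sqrt{2\sigma^{-2}u(1-u)\min\nolimits_Ig'}.
\]
Since $g'$ is uniformly continuous, we can choose $\zeta$ so that this proves \eqref{eq:atom} whenever $p\le\zeta$. If $p>\zeta$, then \eqref{eq:Gamma} gives $\Gamma\ge c\zeta sp$, which proves \eqref{eq:atom} once $s_0$ is small enough.

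Let $\mu_n$ be $1/n$ times the sum, over good pairs, of Lebesgue measure on $I_{x,y}$. This is the part of $\bar\mu_n$ that comes from records with a good pair, so $\mu_n\le\bar\mu_n$. Pinsker's and Markov's inequalities give $\Pr(|u(X_t)-B|>\zeta)\le D/(2\zeta^2)$. By Fatou's lemma, the total mass of $\mu_n$ therefore satisfies
\begin{equation}\label{eq:mass}
0\le1-\|\mu_n\|\le1-\rho+KD+o(1).
\end{equation}
In \eqref{eq:balance2}, use \eqref{eq:atom} for good pairs and $\Gamma\ge0$ for the others. This gives
\begin{equation}\label{eq:master}
D+KsW+Ks^3+\frac{s^3N(y_n+1)}{\sigma n}\ge s^2\Big(\int f_g\,d\mu_n-\frac\eta2-K(1-\|\mu_n\|)\Big).
\end{equation}

We always have $\int f_g\,d\mu_n\ge\min f_g-K(1-\|\mu_n\|)$. Insert this and \eqref{eq:mass} into \eqref{eq:master}, and let $n\to\infty$. The error terms $KsW$ and $Ks^2D$ are $O(s\Delta)$, and $Ks^3\le\eta s^2/2$ for small $s_0$. This proves \eqref{eq:clock1}.

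Finally, suppose that $\chi$ takes at most $m$ values. Then at most $m(y_n+1)$ values of $y$ occur in good pairs, and the intervals belonging to one $y$ are disjoint. So $\mu_n$ has density at most $m_n=m(y_n+1)/n$, and
\[
\int f_g\,d\mu_n\ge m_n\int_0^1f_g-(m_n-\|\mu_n\|)\max|f_g|.
\]
Since $m_n\to m\nu$, the same passage to the limit proves \eqref{eq:clock2} when $\rho=1$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}
Let $0<e_0<(\sqrt2\pi)^{2/3}$, and solve $g'=\frac12(e_0+g^2/2)^2$ with $g(1/2)=0$. The solution exists on an open interval centered at $1/2$ of length
\[
\int_{-\infty}^\infty\frac{2\,dz}{(e_0+z^2/2)^2}=\frac{\sqrt2\,\pi}{e_0^{3/2}}>1.
\]
On $[0,1]$ it has $f_g\equiv e_0$. This proves the first claim.

For the second, define $g_*$ on $(0,1)$ by
\[
g_*\Big(\frac12+\frac{\phi+\sin\phi\cos\phi}\pi\Big)=\pi^{1/3}\tan\phi,\qquad|\phi|<\pi/2.
\]
The argument has derivative $(2/\pi)\cos^2\phi$, so $\sqrt{2g_*'}=\pi^{2/3}/\cos^2\phi$. Hence $\int\sqrt{2g_*'}=2\pi^{2/3}$ and $\int g_*^2=\pi^{2/3}$. The functions $g(v)=g_*(\zeta+(1-2\zeta)v)$ belong to $C^1[0,1]$, and $\int f_g\to\frac32\pi^{2/3}$ as $\zeta\downarrow0$. \hfill\IEEEQED

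\section{Proof of Proposition~\ref{prop:small}}\label{app:small}
For $B=1/2$, take a gauge with marks in $\frac12\mathbb Z$. An edge raises the mark by at most $1/2$, so each irreducible component consists of consecutive points of $\frac12\mathbb Z$. The component is thus a subgraph of the two-way path on $M\le N$ vertices with a loop at the top. This graph is safe for a large enough buffer. It has the positive eigenvector $\sin\frac{\pi j}{2M+1}$, $1\le j\le M$, with eigenvalue $2\cos\frac\pi{2M+1}$. The best choice is $M=N$.

Let $B<1/2$. A gauge with at most $N$ marks cannot read $N$ consecutive zeros. Its capacity is therefore at most $N^{-1}\ln(2^N-1)\le\ln2-2^{-N}/N$.

For the other bound, choose $p/q\in[B,1/2)$. On the states $1,\dots,N$, use the edges $j\to\min\{j+q-p,N\}$ labeled $1$, and the edges $j\to j-p$ labeled $0$ for $j>p$. This graph satisfies Thm.~\ref{thm:gauge}(ii) with $\varphi(j)=j/q$. Since $q>2p$, the equation $\vartheta^{q-p}+\vartheta^{-p}=2$ has a root $\vartheta\in(0,1)$. The function $v(j)=1-\vartheta^j$ is below $1$ everywhere and nonpositive for $j\le0$. Hence
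\[
(\mathbf Av)(j)\ge(1-\vartheta^N)\big(v(j+q-p)+v(j-p)\big)=2(1-\vartheta^N)v(j),
\]
which completes the proof. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:graded}}\label{app:graded}
Put $\theta=B-a/r$ and $\varepsilon=(\sqrt2\pi\sigma\lambda/(rN))^{2/3}$, and define $k>0$ by $\sigma^2k^2/2=\varepsilon$. Then
\begin{equation}\label{eq:scales}
\frac{2\pi\lambda}{rNk}=\varepsilon,\qquad\frac1{Nk}\asymp rk^2,\qquad rk\to0,\qquad r=o(Nk),\qquad\theta=O(k^2).
\end{equation}
Fix $\eta\in(0,1/2)$ and an integer $L\ge3$. Implied constants may depend on these and on the constant in the hypothesis, and $N$ is taken large.

\emph{The marks.} Let $y(x)=1+\cos kx$. Cut $J=[-\pi/k,\pi/k)$ into $L$ equal half-open zones with endpoints $z_0,\dots,z_L$. Let $m_i$ be $Nk/(2\pi)$ times the supremum of $y$ on zone $i$, so that $m_i\asymp Nk$.

Call a positive integer $q$ \emph{admissible} if $aq\equiv-1\pmod r$. In that case $a/r+1/(rq)$ is a multiple of $1/q$. Let $q_i$ be the smaller of two numbers: the least admissible $q\ge m_i$, and the largest admissible $q\le1/(r\theta)$. By \eqref{eq:scales} both exist, $q_i\asymp Nk$, and $q_i\le m_i+r$. Moreover,
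\begin{equation}\label{eq:omega}
0\le\omega_i:=\frac1{rq_i}-\theta\le\frac1{rm_i}.
\end{equation}
The upper bound is clear if $q_i\ge m_i$. Otherwise $\theta>1/(r(q_i+r))$, and so $\omega_i<q_i^{-2}=o(1/(rm_i))$.

In zone $i$, place marks at all multiples of $1/q_i$. The function $y$ has mean $1$ and total variation $4$ on $J$. The number of marks is therefore at most
\begin{equation}\label{eq:count}
N(1+4/L)+2\pi r/k+L=N(1+4/L+o(1)).
\end{equation}
A mark at distance more than $2$ from the ends of $J$ has both outgoing edges, with wastes at most $2/\min_iq_i=O(rk^2)$. Call a mark \emph{interior} if it is at distance more than $2$ from every $z_j$. Both edges from an interior mark $x$ of zone $i$ have waste exactly $\omega_i$. By \eqref{eq:scales} and \eqref{eq:omega},
\begin{equation}\label{eq:localwaste}
\lambda\omega_i\le\varepsilon/y(x).
\end{equation}

\emph{The test vector.} For a constant $H$ to be chosen, define
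\[
\psi(x)=y(x)-\eta+Hrk^2\sum_{j=0}^L\sqrt{1+(x-z_j)^2},\qquad v(x)=e^{\lambda x}\max\{\psi(x),0\}.
\]
The last term of $\psi$ is convex, and it will pay for the extra waste at zone boundaries. For fixed $H$, the relation $rk\to0$ gives $\psi=y-\eta+o(1)$, $|\psi|\le3$, and $|\psi'|\le2k$ on $J$. In particular, $v$ is not zero on all marks.

Consider a mark $x$ with $\psi(x)>0$. Then $y(x)\ge\eta/2$, so $x$ is far from the ends of $J$. Let $b$ be a Bernoulli$(B)$ bit, and let $w$ be the waste of the corresponding edge from $x$. For $j\in\{0,1\}$ we have $e^{\lambda(j-B)}=e^{h(B)}\Pr(b=j)$. Therefore
\[
(\mathbf Av)(x)\ge e^{h(B)+\lambda x}S,\qquad S=\Ex\big[e^{-\lambda w}\psi(x+b-B-w)\big].
\]
Since $w=o(k)$, Taylor's theorem gives
\begin{equation}\label{eq:S}
S=\psi(x)-\varepsilon(y(x)-1)-\lambda\psi(x)\,\Ex w+\Xi+O(k^3+k\,\Ex w).
\end{equation}
Here $\Xi\ge0$ is the mean increase of the convex term under the step $b-B$, and the implied constant does not depend on $H$.

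If $x$ is not interior, it is within $2$ of some $z_j$, and so $\Xi\ge cHrk^2$. All other corrections to $\psi(x)$ in \eqref{eq:S} are $O(rk^2)$. We fix $H$ so large that $S\ge\psi(x)$ at these marks.

If $x$ is interior, write $y=y(x)$. Then \eqref{eq:localwaste} and \eqref{eq:S} give
\[
S\ge\psi(x)-\varepsilon\big(y-\eta/y+o(1)\big).
\]
Furthermore,
\[
(1+\eta)(y-\eta)-(y-\eta/y)=\eta\,(y+1/y-1-\eta)\ge\eta(1-\eta)>0.
\]
Hence $S\ge(1-(1+\eta)\varepsilon)\psi(x)$ for large $N$.

It follows that $\mathbf Av\ge e^{h(B)}(1-(1+\eta)\varepsilon)v$, since this is trivial where $v=0$. The gauge thus loses at most $(1+\eta+o(1))\varepsilon$. Now carry out the construction with $\floor{N/(1+5/L)}$ in place of $N$. By \eqref{eq:count} it has at most $N$ marks, so
\[
\Delta_N(B)\le(1+\eta+o(1))(1+5/L)^{2/3}\varepsilon.
\]
Letting $\eta\to0$ and $L\to\infty$ completes the proof. \hfill\IEEEQED

\begin{thebibliography}{99}
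\bibitem{Var08} L.~R. Varshney, ``Transporting information and energy simultaneously,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008.
\bibitem{FSE14} A.~M. Fouladgar, O.~Simeone, and E.~Erkip, ``Constrained codes for joint energy and information transfer,'' \emph{IEEE Trans. Commun.}, vol.~62, 2014.
\bibitem{TMV18} A.~Tandon, M.~Motani, and L.~R. Varshney, ``Are RLL codes suitable for simultaneous energy and information transfer?'' arXiv:1807.09040, 2018.
\bibitem{TMV16} A.~Tandon, M.~Motani, and L.~R. Varshney, ``Subblock-constrained codes for real-time simultaneous energy and information transfer,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{NCI20} T.~T. Nguyen, K.~Cai, and K.~A.~S. Immink, ``Efficient design of subblock energy-constrained codes and sliding window-constrained codes,'' arXiv:2009.09558, 2020.
\bibitem{WTVM17} T.-Y. Wu, A.~Tandon, L.~R. Varshney, and M.~Motani, ``Skip-sliding window codes,'' arXiv:1711.09494, 2017.
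\bibitem{KN96} A.~S. Khayrallah and D.~L. Neuhoff, ``Coding for channels with cost constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{EMS16} O.~Elishco, T.~Meyerovitch, and M.~Schwartz, ``Encoding semiconstrained systems,'' arXiv:1601.05594, 2016.
\bibitem{Chien70} T.~M. Chien, ``Upper bound on the efficiency of dc-constrained codes,'' \emph{Bell Syst. Tech. J.}, vol.~49, 1970.
\bibitem{MR91} B.~H. Marcus and R.~M. Roth, ``Bounds on the number of states in encoder graphs for input-constrained channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{DS26} T.~L. Draper and F.~A. Saad, ``Space-entropy lower bounds for random sampling,'' arXiv:2607.14503, 2026.
\bibitem{BCDGR11} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin, ``Faster algorithms for mean-payoff games,'' \emph{Formal Methods Syst. Des.}, vol.~38, 2011.
\bibitem{SS60} P.~Schmidt and F.~Spitzer, ``The Toeplitz matrices of an arbitrary Laurent polynomial,'' \emph{Math. Scand.}, vol.~8, 1960.
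\bibitem{CL93} E.~A. Carlen and M.~Loss, ``Sharp constant in Nash's inequality,'' \emph{Int. Math. Res. Notices}, no.~7, 1993.
\bibitem{CTW93} D.~Coppersmith, P.~Tetali, and P.~Winkler, ``Collisions among random walks on a graph,'' \emph{SIAM J. Discrete Math.}, vol.~6, 1993.
\bibitem{MRS01} B.~H. Marcus, R.~M. Roth, and P.~H. Siegel, \emph{An Introduction to Coding for Constrained Systems}, 5th~ed., lecture notes, 2001.
\bibitem{HW} G.~H. Hardy and E.~M. Wright, \emph{An Introduction to the Theory of Numbers}, 5th~ed. Oxford Univ. Press, 1979, ch.~III.
\bibitem{Roth55} K.~F. Roth, ``Rational approximations to algebraic numbers,'' \emph{Mathematika}, vol.~2, 1955.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952, ch.~X.
\end{thebibliography}

\end{document}
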